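# Loss Functions up to a Change of Kernel: What the Square, Logistic and Hinge Losses Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare convex losses for classification when the kernel may be chosen to suit the loss. A loss is judged by the misclassification error it guarantees for all near-minimizers of its expected risk in a ball of a reproducing kernel Hilbert space. One loss dominates another if it matches every such guarantee at a polynomial cost in radius and accuracy. Kernels may be random and discontinuous, and inputs have bounded densities.

Among convex losses that decrease at the origin and grow at most quadratically, we determine exactly what each of the three classical losses dominates. The square loss dominates only the quadratic losses. The logistic loss dominates exactly the losses whose odd part is linear. The hinge loss dominates all of them. Both gaps are exponential. In particular, there are problems on which the hinge loss guarantees vanishing error at polynomial cost, while the logistic loss cannot guarantee appreciably better than chance with any kernel at subexponential cost.

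## 1 Introduction

Rosasco et al. (2004) asked whether the choice of a convex loss matters statistically. They compared bounds on the estimation error over a fixed ball of a reproducing kernel Hilbert space (RKHS). Their rates favor the hinge and logistic losses over the square loss and hardly separate the first two.

That comparison leaves two issues open. The bounds concern different surrogate risks, whereas the quantity of interest is the misclassification error. Moreover, the kernel is held fixed, although someone who changes the loss can change the kernel too. A difference between two losses is intrinsic only if no change of kernel removes it.

In this paper we identify such intrinsic differences. A bound on the estimation error certifies that the learned function nearly minimizes the expected risk in the ball. We therefore judge a loss and a kernel by the largest misclassification error of a near-minimizer. We say that $V$ *dominates* $U$ if every guarantee of this kind for $U$ can be matched by $V$, with another kernel and a polynomial change in radius and accuracy. The kernel may be random and discontinuous. It may depend on the family of distributions to be learned, but not on the member that generates the data.

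For inputs with bounded densities, and convex losses that decrease at the origin and grow at most quadratically, we prove the following.

- The square loss dominates $U$ if and only if $U$ is a quadratic polynomial.
- The logistic loss dominates $U$ if and only if $U(t)-U(-t)$ is linear in $t$.
- The hinge loss dominates every $U$.

Thus the three losses compared by Rosasco et al. are the strongest members of three strictly nested classes. Whenever domination fails in the first two statements, it fails by an exponential factor, with errors near $0$ on one side and near $1/2$ on the other. These negative results limit what a small estimation error can certify. They make no claim about overfitted machines.

Earlier comparisons are of a different kind. Zhang (2004) and Bartlett et al. (2006) relate excess surrogate risk to excess error. Ben-David et al. (2012) show that, for linear predictors, the worst-case guarantee of the hinge loss in terms of the margin error is optimal among convex losses up to a factor 2. Daniely et al. (2014) allow arbitrary kernels, and we adopt their model of near-minimizers. Their lower bound is the same for all losses, so it separates none of them. The use of random kernels follows Kamath et al. (2020). To our knowledge, neither the characterizations above nor a separation of the hinge and logistic losses over all kernels was known.

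Several ingredients come from earlier work. Patrini et al. (2016) introduced the losses with linear odd part and showed that they see the labels only through a mean vector. Hiding information behind a key that must be learned first is an idea of Kasiviswanathan et al. (2011). The comparison of two opposite labelings follows Daniely and Feldman (2019). Mixtures of product measures with matching moments were used by Dagan and Feldman (2020). Their lower bound for non-interactive learning essentially contains the weakness of the square loss relative to the other two. Writing a convex function as a mixture of hinges is classical (see Reid and Williamson, 2011).

Section 2 gives the definitions. Section 3 shows how a loss can be absorbed into the kernel. Section 4 proves the separations and derives the classification. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

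Let $X\subset\mathbb R^d$ be compact. A *problem* is a family $\mathcal P$ of distributions on $X\times\{-1,1\}$ whose marginals have densities bounded by a common constant $B$. None of our bounds depends on $d$ or $B$. For $P\in\mathcal P$ and a loss $V$ we write

$$I_V[f]=\mathbb E\,V(yf(x)),\qquad \mathrm{err}(f)=P\{yf(x)\le0\}.$$

### 2.2 RKHS and hypothesis space

A *feature map of size $s$* is a measurable map $\Phi:X\to\ell^2$ with $\|\Phi(x)\|\le s$. Its hypothesis space consists of the functions

$$f_\theta=\langle\theta,\Phi(\cdot)\rangle,\qquad\|\theta\|\le1 .$$

These spaces are the balls of radius $R$ in separable RKHSs of measurable functions with $R\sup_x\sqrt{K(x,x)}\le s$. We call $f_\theta$ *$s$-admissible* for $V$ and $P$ if $\|\theta\|\le 1$ and

$$I_V[f_\theta]\le\min_{\|\theta'\|\le1}I_V[f_{\theta'}]+\frac1s .$$

The best guarantee that $V$ offers on $\mathcal P$ at cost $s$ is

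$$\mathrm{Err}_V(\mathcal P,s)=\inf_\Phi\ \sup_{P\in\mathcal P}\ \mathbb E_\Phi\,\sup\{\mathrm{err}(f): f\text{ is $s$-admissible}\}.\tag{1}$$

The infimum is over random feature maps of size $s$ whose law does not depend on $P$. The quantity (1) is nonincreasing in $s$.

### 2.3 Loss functions

Throughout, a *loss* is a convex function $V:\mathbb R\to[0,\infty)$ with

$$V'_+(0)<0\qquad\text{and}\qquad V(t)=O(1+t^2).$$

Its Lipschitz constant $L_M$ on $[-M,M]$ is then $O(M)$ for $M\ge1$.

The cost $s$ controls the sample size. By the Rademacher bound for Hilbert balls (Bartlett and Mendelson, 2002), the empirical minimizer on $\ell$ examples has estimation error $O\big(sL_s\sqrt{\log(2/\delta)/\ell}\big)$ with probability $1-\delta$. Hence $O(s^6\log(2/\delta))$ examples make it $s$-admissible, whatever the kernel.

A loss is *quadratic* if it is a polynomial of degree two. It is *linear-odd* if

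$$V(t)=W(t)-ct\qquad\text{with $W$ even.}\tag{2}$$

In that case $W$ is convex and $c>0$. Table 1 gives examples. Positive constant factors in a loss play no role below.

**Table 1:** Some common losses.

| loss | $V(t)$ | quadratic | linear-odd |
|---|---|---|---|
| square | $(1-t)^2$ | yes | yes |
| logistic | $\ln(1+e^{-t})$ | no | yes |
| Matsushita | $\sqrt{1+t^2}-t$ | no | yes |
| hinge | $(1-t)_+$ | no | no |
| squared hinge | $(1-t)_+^2$ | no | no |
| absolute value | $\lvert 1-t\rvert$ | no | no |

We say that $V$ *dominates* $U$, and write $U\preceq V$, if there is a constant $C$, depending only on $U$ and $V$, such that

$$\mathrm{Err}_V\big(\mathcal P,(s/\epsilon)^C\big)\le \mathrm{Err}_U(\mathcal P,s)+\epsilon\tag{3}$$

for all problems $\mathcal P$, all $s\ge2$ and all $0<\epsilon\le1/2$.

## 3 Absorbing a loss into the kernel

In this section "poly" denotes a positive quantity bounded by $(s/\epsilon)^C$, where $C$ depends only on the losses. We first show that a mixture of feature maps can be realized by a single one.

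**Lemma 1:** *Let $\mathcal P$ be a problem, $\Phi_0,\dots,\Phi_n$ feature maps of size $S\ge1$, and $(q_0,\dots,q_n)$ a probability vector. For $\|\theta\|\le1$ put*

$$J(\theta)=\sum_jq_j\,I_V[\langle\theta,\Phi_j\rangle].$$

*There is a random feature map $\Phi'$ of size $S$ such that, for every $P\in\mathcal P$,*

$$\mathbb E_{\Phi'}\sup\{\mathrm{err}(f):f\text{ is $S$-admissible}\}\le\sup\Big\{\mathrm{err}(\langle\theta,\Phi_0\rangle):J(\theta)\le\min J+\frac3S\Big\}+1-q_0+\frac1S .$$

*Proof.* Split $X$ into finitely many cells of volume at most $\omega$. Give each cell an independent index with law $q$, let $j(x)$ be the index of the cell containing $x$, and put $\Phi'(x)=\Phi_{j(x)}(x)$. Write $J'(\theta)=I_V[\langle\theta,\Phi'\rangle]$.

The operator $\theta\mapsto(\langle\theta,\Phi_j\rangle)_j\in L^2(X)^{n+1}$ is Hilbert–Schmidt, hence compact. So the unit ball has a finite subset $\Theta$ such that every $\theta$ in the ball has some $\theta'\in\Theta$ with

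$$\sum_j\int_X|\langle\theta-\theta',\Phi_j(x)\rangle|\,dx\le\frac1{3SBL_S}.$$

Replacing $\theta$ by $\theta'$ changes each of $J$ and $J'$ by at most $1/(3S)$.

For fixed $\theta'$, the variable $J'(\theta')$ is a sum of independent contributions from the cells. Its mean is $J(\theta')$ and its variance is at most $B\omega\max_{|t|\le S}V(t)^2$. By Chebyshev's inequality we can choose $\omega$, independently of $P$, so that $|J'-J|\le1/(3S)$ on $\Theta$ with probability at least $1-1/S$.

On this event $|J'-J|\le1/S$ on the whole ball, so every $S$-admissible function has $J(\theta)\le\min J+3/S$. Finally, $\langle\theta,\Phi'\rangle$ and $\langle\theta,\Phi_0\rangle$ agree outside the set $\{j(x)\ne0\}$, whose expected mass is $1-q_0$. QED.

**Theorem 1:** *Let $U$ be a loss in the sense of Section 2.3.*

*(a) The hinge loss dominates $U$.*

*(b) If $U$ is linear-odd, the logistic loss dominates $U$.*

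*(c) If $U$ is quadratic, the square loss dominates $U$.*

*Proof.* Fix a feature map $\Phi$ of size $s$. We construct a random feature map of size $S=\text{poly}$ whose guarantee on each $P$ is worse by at most $\epsilon$. If $\Phi$ is random, the construction is applied conditionally on $\Phi$. This gives (3).

**Part (a).** Let $\tilde U$ be the piecewise linear interpolant of $U$ with knots $(i+\frac12)h$, $i\in\mathbb Z$. Choose $h=1/\text{poly}$ so that $|U-\tilde U|\le1/(8s)$ on $[-s,s]$. On this interval $\tilde U$ is an affine function plus $\sum_j\beta_j|t-r_j|$, where $\beta_j\ge0$, $\sum_j\beta_j\le\text{poly}$ and $h/2\le|r_j|\le s$.

For $|t|\le s$ and $r\neq0$ we have

$$|t-r|=2|r|\,(1-t/r)_+-|r|\,(1-t/r),\qquad \pm t=s\,(1\pm t/s)_+-s .$$

It follows that, on $[-s,s]$,

$$\tilde U(t)+t=\text{const}+\sum_{j\ge1}p_j\,(1-a_jt)_+,\tag{4}$$

with $p_j\ge0$ and with $\sum_jp_j$ and $\max_j|a_j|$ at most poly.

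Put $q_j=\zeta p_j$ and $\Phi_j=a_j\Phi$ for $j\ge1$. Put $q_0=1-\sum_{j\ge1}q_j$ and $\Phi_0=(\zeta/q_0)\Phi$. Choose $\zeta=1/\text{poly}$ so that $q_0\ge1-\epsilon/2$ and $\zeta s\le q_0$. The values of $\langle\theta,\Phi_0\rangle$ then lie in $[-1,1]$, where the hinge loss is affine, so index $0$ contributes $q_0-\zeta\,\mathbb E[yf_\theta]$ to $J$. By (4),

$$J(\theta)=\text{const}+\zeta\, I_{\tilde U}[f_\theta].$$

Take $S=\text{poly}$ larger than $6s/\zeta$, than $2/\epsilon$, and than the sizes of all $\Phi_j$. If $J(\theta)\le\min J+3/S$, then $f_\theta$ is $s$-admissible for $U$. Since $\langle\theta,\Phi_0\rangle$ is a positive multiple of $f_\theta$, Lemma 1 proves (a).

**Part (b).** Write $U(t)=W(t)-ct$ as in (2) and let $\mu=\mathbb E[y\Phi(x)]$. Then

$$I_U[f_\theta]=\mathbb E\,W(f_\theta(x))-c\langle\theta,\mu\rangle .$$

The function $W$ is minimal at $0$. So if $c\|\mu\|\le1/s$, the zero function is $s$-admissible. Its error is $1$, and there is nothing to prove for such a $P$. The construction below does not depend on $P$, and in analyzing it we assume $\|\mu\|>1/(cs)$.

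Rescaling the logistic loss produces a corner only at the origin. To move this corner we need a parameter that the minimization sets to $\pm1$.

*Step 1: creating a constant.* Let $G(x)$ be the centered Gaussian process with covariance $\langle\Phi(x),\Phi(x')\rangle$. Then $\int yG(x)\,dP$ is centered Gaussian with standard deviation $\|\mu\|$. Its modulus therefore exceeds $\epsilon/(8cs)$ with probability at least $1-\epsilon/8$. Truncating $G$ to $[-T_0,T_0]$ changes this integral by at most $s^2/T_0$ in mean absolute value.

Taking $T_0=\text{poly}$, applying Markov's inequality and rescaling, we obtain a random function $\varphi$ with $|\varphi|\le\text{poly}$ such that

$$m=\int y\varphi(x)\,dP\quad\text{satisfies}\quad|m|\ge3$$

with probability at least $1-\epsilon/4$. We work on this event. For real $u,b$ let

$$A(u,b)=u^2-2mu+b^2+2|u-b| .$$

Its gradient vanishes at $b^*=\operatorname{sgn}m$ and $u^*=m-b^*$. With $A^*=A(u^*,b^*)$, strong convexity gives

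$$A(u,b)\ge A^*+(b-b^*)^2.\tag{5}$$

*Step 2: an auxiliary objective.* By piecewise linear interpolation on a symmetric grid, $W$ is within $1/(16s)$ on $[-s,s]$ of a function

$$\text{const}+\sum_j\beta_j\big(|t-r_j|+|t+r_j|\big),$$

where $\beta_j\ge0$, $\sum_j\beta_j\le\text{poly}$ and $0\le r_j\le s$. Define

$$H(\theta,b)=\sum_j\beta_j\,\mathbb E\big(|f_\theta-r_jb|+|f_\theta+r_jb|\big)-c\,\mathbb E[yf_\theta].$$

Up to an additive constant, $H(\theta,b^*)$ is within $1/(16s)$ of $I_U[f_\theta]$ on the unit ball. Also, $H$ is $\Lambda$-Lipschitz in each argument for some $1\le\Lambda\le\text{poly}$.

Let $N=2s\Lambda^2$, and consider $F=NA+H$ on the ellipsoid

$$\|\theta\|^2+(u^2+b^2)/T^2\le1 .$$

Since $|u^*|\le\sup|\varphi|+1$, we can choose $T=\text{poly}$, independently of $P$, so that $\rho=(u^{*2}+1)/T^2\le1/(8s\Lambda)$.

Let $\theta^*$ minimize $I_U[f_\theta]$ on the unit ball. The point $((1-\rho)\theta^*,u^*,b^*)$ lies in the ellipsoid, so

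$$\min F\le NA^*+H(\theta^*,b^*)+\frac1{8s}.$$

By (5) and the inequality $Nr^2-\Lambda r\ge-\Lambda^2/(4N)$, we also have

$$F(\theta,u,b)\ge NA^*+H(\theta,b^*)-\frac1{8s}.$$

Consequently,

$$F(\theta,u,b)\le\min F+\frac1{2s}\quad\Longrightarrow\quad f_\theta\text{ is $s$-admissible for }U.\tag{6}$$

*Step 3: realizing $F$ as a logistic risk.* Use $(\theta,u/T,b/T)$ as the new parameter, so that the ellipsoid becomes the unit ball. The objective $F$ is the sum of:

- terms $\beta\,\mathbb E|g|$ with $\beta\ge0$ and total weight at most poly;
- two terms $Ng^2$, with $g=u$ and $g=b$;
- two terms $-\mathbb E[yg]$, with $g=2N\varphi(x)u$ and $g=cf_\theta(x)$.

Each $g$ is linear in the parameter and is given by a feature map of size poly. The logistic loss $V$ and its even part $V_e$ satisfy, on all of $\mathbb R$,

$$V_e(t)=\frac{|t|}2+O(1),\qquad V_e(t)=\ln2+\frac{t^2}8+O(t^4),\qquad V(t)=\ln2-\frac t2+O(t^2).\tag{7}$$

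Let $q=\epsilon/16$, and form the following mixture.

- For $\beta\,\mathbb E|g|$, take the maps $\pm g/\zeta$, each with probability $\beta\zeta^2$.
- For $Ng^2$, take $\pm g\sqrt{8N\zeta/q}$, each with probability $q/2$.
- For $g=2N\varphi u$, take $2\zeta g/q$ with probability $q$.
- For $g=cf_\theta$, take $2\zeta g/q_0$ with the remaining probability $q_0$. This is index $0$.

By (7), uniformly on the ball,

$$J=\text{const}+\zeta F+O(\zeta^2\,\text{poly}).$$

Choose $\zeta=1/\text{poly}$ so that $q_0\ge1-\epsilon/4$ and the remainder is at most $\zeta/(8s)$. Take $S=\text{poly}$ larger than $12s/\zeta$, than $2/\epsilon$, and than all the sizes.

Then $J\le\min J+3/S$ implies the hypothesis of (6), and the function of index $0$ is a positive multiple of $f_\theta$. Lemma 1 and the exceptional event of Step 1 add at most $\epsilon/4+\epsilon/2+\epsilon/4$ to the error. This proves (b).

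**Part (c).** Here $U(t)=\alpha(1-t/t_0)^2+\text{const}$ with $\alpha,t_0>0$. It suffices to use the feature map $\Phi/t_0$. QED.

**Remark:** The proof of (a) also works with $|1-t|$ in place of the hinge. The proof of (b) uses only (7), which the Matsushita loss satisfies with other constants. So the absolute value and hinge losses dominate each other, as do the Matsushita and logistic losses.

## 4 Differences that no kernel removes

We now prove the converses of parts (b) and (c). In this section $k$ is a large integer, and implied constants depend only on the losses.

### 4.1 Measures that a fixed kernel cannot see

Call a signed measure $\psi$ on $[-\frac12,\frac12]$ *$k$-flat* if it has total variation $1$ and annihilates all polynomials of degree at most $k$. Write $\operatorname{sgn}\psi=d\psi/d|\psi|$.

For $w\in\{-1,1\}^n$ and $|p|\le\frac12$, let $\Pi_{w,p}$ be the product measure on $\{-1,1\}^n$ with $\mathbb Ez_i=pw_i$. Under this measure $\langle w,z\rangle/n$ has mean $p$ and variance at most $1/n$.

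**Lemma 2:** *Let $\psi$ be $k$-flat, and let $\Psi$ map $\{-1,1\}^n$ into a Hilbert space with $\|\Psi\|\le S$. For uniformly random $w$,*

$$\mathbb E_w\Big\|\iint\Psi(z)\,d\Pi_{w,p}(z)\,d\psi(p)\Big\|\le2^{-k}S .$$

*Proof.* Expand $\Psi(z)=\sum_A\hat\Psi(A)\prod_{i\in A}z_i$. The double integral equals

$$\sum_A\hat\Psi(A)\prod_{i\in A}w_i\int p^{|A|}\,d\psi(p).$$

The moments of order at most $k$ vanish, and the others have modulus at most $2^{-k}$. Parseval's identity and the Cauchy–Schwarz inequality finish the proof. QED.

The next lemma uses Markov's polynomial inequality: a polynomial $\pi$ of degree at most $k$ satisfies $\sup|\pi'|\le(2k^2/a)\sup|\pi|$ on any interval of length $a$.

**Lemma 3:** *Let $Q:\mathbb R\to\mathbb R$ be continuous and not affine, with $Q(t)=O(1+|t|)$. Put $a=k^5$ and $\gamma=k^{-3}$. There is $c_0>0$ such that, for all large $k$, there are $k$-flat measures $\psi_1,\psi_2$ with*

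$$\int Q(ap)\,d\psi_1(p)\ge c_0,\qquad|\psi_2|\big\{p:\ p\,\operatorname{sgn}\psi_2(p)=\gamma\big\}\ge1-O(1/k).$$

*Proof.* Some second difference $D=Q(t_0+r)-2Q(t_0)+Q(t_0-r)$ is nonzero. Put $c_0=|D|/8$.

Suppose a polynomial $\pi$ of degree at most $k$ is within $c_0$ of $Q$ on $[-a/2,a/2]$. The same second difference of $\pi$ then has modulus at least $|D|/2$. But $|\pi|=O(a)$ on this interval, so $|\pi''|=O(k^4/a)=O(1/k)$. This is impossible for large $k$. Hence $p\mapsto Q(ap)$ is at distance at least $c_0$ from these polynomials in $C[-\frac12,\frac12]$, and the Hahn–Banach theorem gives $\psi_1$.

Next let $\nu_0=(\delta_\gamma-\delta_{-\gamma})/2$. As a functional on the polynomials of degree at most $k$, it has norm at most $2\gamma k^2=2/k$. Extend it to a measure $\nu_1$ of total variation at most $2/k$. Normalizing $\nu_0-\nu_1$ gives $\psi_2$. QED.

### 4.2 Exponential separations

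**Theorem 2:** *Let $U$ and $V$ be losses in the sense of Section 2.3. Assume that either*

*(a) $V$ is linear-odd and $U$ is not, or*

*(b) $V$ is quadratic and $U$ is not.*

*Then there are a constant $C$ and problems $\mathcal P_k$ such that, for all large $k$,*

$$\mathrm{Err}_U(\mathcal P_k,k^C)=O(1/k),\qquad \mathrm{Err}_V(\mathcal P_k,2^{k/5})\ge\frac12-O(1/k).$$

*In each case the problems do not depend on $V$. The upper bound is attained by a deterministic kernel of rank polynomial in $k$.*

*Proof.* Each distribution has three parts. The first reveals a key $w$. The second carries the vector $\sigma w$, where $\sigma$ is a hidden sign, in a form that can be read only with the key. The third holds almost all the mass, and its labels mostly equal $\operatorname{sgn}\langle\sigma w,z\rangle$.

**Step 1: transmitting one bit.** Let $\xi$ be uniform on $[-h,h]$ and put $\bar U(t)=\mathbb E\,U(t+\xi)$. Then

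$$\bar U'(t)=\frac{U(t+h)-U(t-h)}{2h}.$$

On $[-M,M]$ with $M\ge1$, both the supremum and the Lipschitz constant of $|\bar U'|$ and $\bar U'$ are $O(M)$. Define

$$Q(t)=\bar U'(t)+\bar U'(-t)\ \text{ in case (a)},\qquad Q(t)=2\bar U'(t)\ \text{ in case (b)}.$$

We can fix $h>0$ so that $Q$ is not affine. Indeed, suppose $Q$ were affine for every $h$. In case (a), $Q$ is even and hence constant, so $\bar U(t)-\bar U(-t)$ is linear. In case (b), $\bar U$ is a polynomial of degree at most two. Letting $h\to0$ contradicts the hypothesis on $U$.

Take $a,\gamma,c_0,\psi_1,\psi_2$ from Lemma 3, and put $n=k^{22}$ and $\kappa=k^{11}$. A *channel with key $w$ and bit $\beta\in\{-1,1\}$* generates an example as follows.

- In case (a), draw $p\sim|\psi_1|$ and set $y=\beta\operatorname{sgn}\psi_1(p)$.
- In case (b), draw $p$ from the probability measure $|\psi_1|+\beta\psi_1$ and set $y=1$.

In both cases, then draw $z\sim\Pi_{w,p}$ and an independent $\xi$. Write $t=\langle w,z\rangle/n$ and

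$$G_\beta(u)=\mathbb E\,U\big(y(at+\xi+u)\big)=\mathbb E\,\bar U\big(y(at+u)\big).$$

This convex function does not depend on $w$. In both cases,

$$G_+'(0)-G_-'(0)=\int\mathbb E[Q(at)\mid p]\,d\psi_1(p)\ge c_0-O(a^2/\sqrt n)=c_0-O(1/k).$$

Let $u_\beta$ minimize $G_\beta(u)+\kappa u^2$. Then $|u_\beta|\le|G'_\beta(0)|/(2\kappa)=O(a/\kappa)$. Since $G_\beta'$ is $O(a)$-Lipschitz on $[-1,1]$,

$$2\kappa u_\beta=-G'_\beta(u_\beta)=-G_\beta'(0)+O(1/k).$$

For large $k$ we conclude that

$$\Delta:=u_--u_+\ge\frac{c_0}{4\kappa}.\tag{8}$$

**Step 2: the problem.** Let $\eta=k^{-C_1}$, where the constant $C_1$ is chosen in Step 3. For $w\in\{-1,1\}^n$ and $\sigma\in\{-1,1\}$, the distribution $P_{w,\sigma}$ has the following disjoint parts. We set $w_0=1$.

1. *Key points.* For $i=0,\dots,n$, the input $i$ has mass $\eta$ and label $w_i$.
2. *Channels.* For $i=1,\dots,n$ and $e=\pm1$, the inputs $(i,e,z)$ have total mass $\eta^2$. They come from a channel with key $w$ and bit $e\sigma w_i$.
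3. *Main part.* With the remaining mass $m_0$, draw $p\sim|\psi_2|$ and the input $z\sim\Pi_{w,p}$. The label is $y=\sigma\operatorname{sgn}\psi_2(p)$.

We take $C_1$ large enough that $m_0\ge1-1/k$. Every input also carries the uniform coordinate $\xi$. Thus $X$ is a finite union of intervals, which we place disjointly in $\mathbb R$. The marginal densities are uniformly bounded, so $\mathcal P_k=\{P_{w,\sigma}\}$ is a problem.

**Step 3: the upper bound.** The parameter is $\theta=(v,u)$, with coordinates $v_0,\dots,v_n$ and $u_{i,e}$. Its norm is

$$\|\theta\|_*^2=\eta|v|^2+\eta^2\kappa|u|^2 .$$

Let $\bar v$ minimize $U(t)+t^2$. It is positive because $U'_+(0)<0$. On the three parts define, respectively,

$$f_\theta=v_i,\qquad f_\theta=\frac1{\bar v}\Big(\frac an\sum_{j=1}^nv_jz_j+\xi v_0\Big)+u_{i,e},\qquad f_\theta=\frac{\eta^3}n\sum_{i=1}^n(u_{i,-}-u_{i,+})z_i .$$

Let $\hat\theta$ minimize $I_U[f_\theta]+\|\theta\|_*^2$. We compare it with the point $\theta^*$ given by $v_i^*=\bar vw_i$ and $u^*_{i,e}=u_{e\sigma w_i}$. After division by $\eta$ and subtraction of a constant, the objective is

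$$F=F_1(v)+\eta F_2(v,u)+\eta^2F_3(u),$$

where

$$F_1=\sum_{i=0}^n\big(U(w_iv_i)+v_i^2\big),\qquad F_2=\sum_{i,e}\big(\mathbb E_{i,e}U(yf_\theta)+\kappa u_{i,e}^2\big),$$

$$F_3=\frac{m_0}{\eta^3}\,\mathbb E_{\rm main}\big[U(yf_\theta)-U(0)\big].$$

The function $F_1$ is minimized at $v^*$, and $F_2(v^*,\cdot)$ is minimized at $u^*$. Each exceeds its minimum by at least the squared Euclidean distance to the minimizer.

On the Euclidean unit ball about $\theta^*$, the function $F_2$ is $\Lambda$-Lipschitz in $v$ and $|F_3|\le\Lambda$. Here $\Lambda\ge1$ is polynomial in $k$ and independent of $\eta$. With $r_v=|v-v^*|$ and $r_u=|u-u^*|$, we have on this ball

$$F(\theta)-F(\theta^*)\ge r_v^2-\eta\Lambda r_v+\eta r_u^2-2\eta^2\Lambda\ge\eta\,(r_v^2+r_u^2)-3\eta^2\Lambda^2 .$$

By (8), we can choose $C_1$ so that $2\Lambda\sqrt\eta<\min(1,\gamma\Delta/8)$. The right side above is positive on the sphere of radius $2\Lambda\sqrt\eta$ about $\theta^*$. Since $F$ is convex,

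$$|\hat\theta-\theta^*|<\gamma\Delta/8.\tag{9}$$

The number $R=\|\hat\theta\|_*$ does not depend on $(w,\sigma)$. Indeed, the substitution

$$v_i'=w_iv_i,\qquad u'_{i,\,e\sigma w_i}=u_{i,e},\qquad z_i'=w_iz_i$$

preserves the norm and turns the objective into the one for $w=(1,\dots,1)$ and $\sigma=1$. We may therefore use $\{f_\theta:\|\theta\|_*\le R\}$ as the hypothesis space for all of $\mathcal P_k$. Its size and dimension are polynomial in $k$.

Strong convexity of the penalized objective gives, for $\|\theta\|_*\le R$,

$$I_U[f_\theta]\ge I_U[f_{\hat\theta}]+\|\theta-\hat\theta\|_*^2 .$$

So every $s$-admissible function has $|u-\hat u|\le1/(\eta\sqrt s)$. Take $s=k^C$ with $C$ large. Together with (9), this gives $|u-u^*|<\gamma\Delta/4$.

Now $u^*_{i,-}-u^*_{i,+}=\sigma w_i\Delta$. On the main part, therefore,

$$|\eta^{-3}f_\theta-\sigma\Delta t|<\gamma\Delta/2 .$$

Thus $yf_\theta>0$ whenever $p\operatorname{sgn}\psi_2(p)=\gamma$ and $|t-p|\le\gamma/2$. The first condition fails with probability $O(1/k)$ by Lemma 3. The second fails with probability at most $4/(\gamma^2n)$. The other two parts have mass at most $1/k$, so $\mathrm{err}(f_\theta)=O(1/k)$.

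**Step 4: the lower bound.** Let $\Phi$ be any feature map of size $s=2^{k/5}$, and draw $w$ uniformly. Under $P_{w,\sigma}$ put

$$\mu_\sigma=\mathbb E[y\Phi(x)],\qquad T_\sigma=\mathbb E[\Phi(x)\otimes\Phi(x)].$$

The key points contribute nothing to $\mu_+-\mu_-$ or $T_+-T_-$. Each channel, and the main part, contributes either zero or $\pm2$ times its mass times an integral of the form in Lemma 2. In that integral $\Psi$ is $\Phi$ or $\Phi\otimes\Phi$, averaged over $\xi$. Hence, using the Hilbert–Schmidt norm for operators,

$$\mathbb E_w\|\mu_+-\mu_-\|\le2^{1-k}s,\qquad\mathbb E_w\|T_+-T_-\|\le2^{1-k}s^2.\tag{10}$$

In case (a), $P_{w,+}$ and $P_{w,-}$ have the same marginal. By (2), their $V$-risks at $f_\theta$ differ by $c\,|\langle\theta,\mu_+-\mu_-\rangle|$. In case (b), the $V$-risk is a fixed affine combination of $\langle\theta,\mu_\sigma\rangle$ and $\langle\theta,T_\sigma\theta\rangle$.

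In both cases, (10) and Markov's inequality show that the two risks differ by at most $1/(2s)$ on the whole unit ball, except with probability $O(s^32^{-k})=O(2^{-2k/5})$. Outside this event, a minimizer $f$ for $P_{w,+}$ is $s$-admissible for both distributions.

On the main part, the two distributions have the same inputs and opposite labels. The two errors of $f$ therefore sum to at least $m_0\ge1-1/k$. Averaging over $w$, over $\sigma$, and over $\Phi$ if it is random, proves the lower bound. QED.

**Remark:** The failure in case (a) also affects exact Tikhonov solutions. Let $s=2^{k/5}$, and let $\theta_\sigma$ minimize $I_V[f_\theta]+\lambda\|\theta\|^2$ under $P_{w,\sigma}$, with $\lambda\ge1/s$. The two objectives differ by a linear term, so

$$\|\theta_+-\theta_-\|\le\frac{c\,\|\mu_+-\mu_-\|}{2\lambda}.$$

By (10), $\|f_{\theta_+}-f_{\theta_-}\|_\infty\le1/s$ except with probability $O(2^{-k/5})$. Hence, for some member of $\mathcal P_k$, the solution has $yf(x)\le2^{-k/5}$ with probability at least $\frac12-O(1/k)$.

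### 4.3 Comparing the three losses

**Theorem 3:** *Let $U:\mathbb R\to[0,\infty)$ be convex, with $U'_+(0)<0$ and $U(t)=O(1+t^2)$. In the sense of (3):*

1. *$U\preceq$ square if and only if $U$ is quadratic;*
2. *$U\preceq$ logistic if and only if $U$ is linear-odd;*
3. *$U\preceq$ hinge.*

*In particular, square $\preceq$ logistic $\preceq$ hinge, and neither relation can be reversed.*

*Proof.* Theorem 1 gives all the dominations. Conversely, suppose that $U\preceq V$ for a pair covered by Theorem 2. Apply (3) to $\mathcal P_k$ with $s=k^C$ and $\epsilon=1/4$. Then $V$ guarantees error $\frac14+O(1/k)$ at a cost polynomial in $k$, and hence also at cost $2^{k/5}$ for large $k$. This contradicts Theorem 2. The last statement follows from Table 1. QED.

## 5 Conclusion

We have compared losses by the misclassification error that a small estimation error certifies, with the kernel left free. For convex losses that decrease at the origin and grow at most quadratically, the reach of the square, logistic and hinge losses is described exactly by Theorem 3.

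The preference of Rosasco et al. (2004) for the hinge loss holds in a strong form: it can replace every loss in this class at polynomial cost. The similarity they observed between the hinge and logistic rates does not extend to these guarantees. The logistic risk sees the labels only through the vector $\mathbb E[y\Phi(x)]$, whose features are fixed before anything is learned. A nonlinear odd part lets what has already been learned determine which further label statistics are measured.

The kernels of Section 3 and the distributions of Section 4 are designed for the proofs, so the results do not rank losses for a fixed standard kernel. Two questions remain open. We have not characterized the losses that dominate the hinge loss; the squared hinge is a natural first case. We also do not know whether the logistic loss dominates faster growing losses with a polynomial odd part, such as $(1-t)^4$, to which Lemma 3 does not apply.
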